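\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Lap}{\mathsf{L}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\loss}{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\longthmtitle}[1]{\mbox{} \emph{(#1):}}
\newcommand{\oprocend}{\relax\ifmmode\else\unskip\hfill\fi\hbox{$\bullet$}}
\allowdisplaybreaks

\title{The Exact Price of Imitating the LQR for Frequency Regulation under Fast-Switching Inertia}
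\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A frequency controller for a grid with variable inertia can be learned by fitting one gain to linear-quadratic regulator (LQR) trajectories under a common Lyapunov constraint. This problem is known to be always feasible. We determine how far from optimal its solution can be. We consider linearized swing dynamics, a positive definite state weight and a diagonal input weight, in the limit of fast switching and long horizon. If the inertia of each bus varies by a factor of at most $\rho<3+2\sqrt2$, the worst-case ratio between the costs of the learned gain and of the LQR is exactly $4\rho/(6\rho-1-\rho^2)$. For $\rho\ge 3+2\sqrt2$ it is infinite. The worst case is approached on a five-bus ring with two modes, by gains that satisfy the Lyapunov constraint, however many scenarios are used. Weighting each sample by the inverse of its inertia lowers the worst-case ratio of the least-squares fit to $(1+\rho)^2/(4\rho)$ for every $\rho$, and no choice of invariant gain has a better worst case. With scenarios of constant inertia instead, we show that either fit can be unstable for any $\rho>1$, on two buses joined by a sufficiently strong line.
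\end{abstract}

\section{Introduction}
The inertia of a power network changes as generators and converters connect and disconnect. An operator who knew these changes in advance could regulate frequency optimally by solving a time-varying LQR problem. Lacking this knowledge, one can solve the problem offline for sample scenarios and fit a single feedback gain to the solutions. The learner then imitates a teacher who has more information than it does. Part of the resulting loss is unavoidable, and part is caused by the way the gain is fitted. This paper computes the worst case of both when the inertia switches fast.

\emph{Literature Review:}
The switched model of variable inertia comes from~\cite{HG18}, and the idea of fitting an invariant gain to its LQR trajectories from~\cite{HG19}. Our starting point is the work of Srivastava, Hidalgo-Gonzalez and Cort\'es~\cite{SHC22}, which adds a common Lyapunov constraint to the regression and proves that the constraint can always be met. That work assesses the cost of the learned gain by simulation and gives no bound on it. Constraints that enforce stability in imitation also appear in~\cite{Palan20,HH21} and, for microgrids, in~\cite{Kamal26}. The work~\cite{Martin22} imitates a policy that foresees the disturbances of a system whose dynamics are known.

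It is known that imitating a better-informed teacher can be suboptimal~\cite{Weihs21,Swamy22,Cai24}, and that a learner can be misled by features that merely correlate with the teacher's action~\cite{dH19}. The closest setting to ours is that of~\cite{Niu26}, where the teacher knows an uncertain input gain and the learner avoids direct imitation by inferring that gain from past states. We are not aware of an exact worst-case ratio, or of a threshold at which it becomes infinite, for the imitation of a switched LQR.

Our tools are classical. They are averaging in optimal control~\cite{BDM82,Chaplais87}, the Lyapunov argument behind the LQR gain margin~\cite{SA77}, the Kantorovich inequality, the cheap-control limit of nonminimum-phase systems~\cite{KS72,Seron99}, and singular perturbations~\cite{KKO86}. The usual example showing that the gain margin $1/2$ is tight has an unstable plant. A power network with constant inertia is passive and has an input at every bus, so our lower bounds need a different construction.

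\emph{Statement of Contributions:}
We take a positive definite state weight and a diagonal input weight, and first study the limit of fast switching and long horizon. We show that the least-squares fit is then an LQR gain of the averaged network, divided at each bus by a factor $\gamma_i\ge1$ that depends only on the distribution of the inertia. This gives a cost guarantee when all $\gamma_i<2$. Our main construction is a five-bus ring on which the guarantee is tight, the constraint of~\cite{SHC22} is satisfied, and the cost ratio grows without bound as $\gamma_i$ approaches $2$. Hence the feasibility result of~\cite{SHC22} cannot be strengthened to a cost guarantee in terms of the inertia ratio once that ratio reaches $3+2\sqrt2\approx5.83$. The same ring gives a lower bound for every invariant gain, which a reweighted regression attains. Finally, a two-bus example shows that the guarantees fail for every inertia ratio above one if the assumption of fast switching is dropped.

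\section{Problem Formulation}
We use\footnote{The vectors $e_i$ form the standard basis and $\ones$ is the vector of ones. We write $(x;y)$ for a stacked vector, and $\|\cdot\|$ for the Euclidean norm and its induced norm. A matrix is \emph{unstable} if it has an eigenvalue with positive real part. We use the following LQR facts~\cite{AM90}. On a finite horizon, the optimal cost and input are given by the Riccati differential equation. If $(A,B)$ is controllable and $Q,R\succ\zero$, the algebraic Riccati equation has a unique stabilizing symmetric solution. This solution is positive definite, gives the optimal infinite-horizon cost, and is the increasing limit of the finite-horizon solutions. We also use Hurwitz's theorem: if polynomials of bounded degree converge to a nonzero polynomial, each root of the limit is a limit of their roots.}
the model of~\cite{SHC22}. A network of $n$ buses has susceptance Laplacian $\Lap$, diagonal damping $D\succ\zero$, and finitely many inertia modes $M_q=\diag(m_{qi})\succ\zero$. Under a piecewise constant switching signal $\sigma$, the angle and frequency deviations $x=(\theta;\omega)$ obey
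\begin{equation}\label{eq:swing}
\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u,\qquad
A_q=\begin{bmatrix}\zero&I\\-M_q^{-1}\Lap&-M_q^{-1}D\end{bmatrix},\quad
B_q=\begin{bmatrix}\zero\\M_q^{-1}\end{bmatrix}.
\end{equation}
The \emph{inertia ratio} is $\max_{i,q,q'}m_{qi}/m_{q'i}$. Throughout, $Q\succ\zero$ and $R=\diag(r_i)\succ\zero$.

A scenario consists of a signal $\sigma_j$ and an initial state $x_0^j$. The \emph{teacher} knows the whole signal and produces the trajectory $(x^j,u^j)$ that minimizes
\begin{equation}\label{eq:cost}
\int_0^T\big(x^\top Qx+u^\top Ru\big)\,dt .
\end{equation}
We assume that there are finitely many scenarios and that their initial states span $\real^{2n}$. Given sample weights $w_{qi}>0$, the learner's loss is
\begin{equation}\label{eq:loss}
\loss(K)=\sum_j\int_0^T\sum_{i=1}^n w_{\sigma_j(t)i}\,\big(u^j(t)-Kx^j(t)\big)_i^2\,dt .
\end{equation}
This is a strictly convex quadratic function, and we call its unconstrained minimizer the \emph{fit}. The design in~\cite{SHC22} takes $w_{qi}=1$ and minimizes~\eqref{eq:loss} over the gains for which some $Y\succ\zero$ satisfies
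\begin{equation}\label{eq:cqlf}
(A_q+B_qK)^\top Y+Y(A_q+B_qK)\prec\zero\quad\text{for all }q.
\end{equation}
We call such gains \emph{certified}.

\begin{remark}\longthmtitle{Every solution of the constrained problem is the fit}\label{rem:open}
The certified gains form an open set. A minimizer of~\eqref{eq:loss} over this set is thus a local, and hence the global, unconstrained minimizer. So either the fit is certified and is the unique optimal gain of the constrained problem, or that problem has no solution. It therefore suffices to study the fit. \oprocend
\end{remark}

A signal $\sigma$ on $[0,\infty)$ has \emph{occupancy} $\pi$ if the fraction of $[0,t]$ that it spends in mode $q$ tends to $\pi_q$ as $t\to\infty$. Periodic signals have an occupancy, as does almost every path of an irreducible Markov chain. By \emph{fast switching} we mean that the scenarios use the signals $\sigma_j(t/h)$, where the $\sigma_j$ have a common occupancy $\pi$, and that we let first $h\to0$ and then $T\to\infty$.

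In this limit, let $K^w$ be the fit, $J^*(x_0)$ the teacher's cost from $x_0$, and $J(K,x_0)\in[0,\infty]$ the cost of $u=Kx$. Proposition~\ref{prop:limit} shows that these limits exist. The learner is thus tested on the same kind of signal on which it was trained. We also write
\[
\JJ(K)=\sum_{i=1}^{2n}J(K,e_i),\qquad \JJ^*=\sum_{i=1}^{2n}J^*(e_i)
\]
for the expected costs under a standard Gaussian initial state. Our goal is to find the worst case of $\JJ(K^w)/\JJ^*$ for a given inertia ratio.

\section{Imitation under Fast Switching}
We compute the fit in Section~\ref{sec:gain} and bound its cost in Section~\ref{sec:upper}. Section~\ref{sec:ring} constructs matching examples, and Section~\ref{sec:price} combines the two.

\subsection{The Learned Gain}\label{sec:gain}
For uniformly bounded functions $f_h$ on $[0,T]$ and a constant $\bar f$, we write $f_h\rightharpoonup\bar f$ if $\int_0^tf_h\to t\bar f$ for every $t$. We need the following standard form of averaging.

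\begin{lemma}\longthmtitle{Averaging of the LQR}\label{lem:avg}
Let $A_h$, $B_h$ and $Q_h\succeq\zero$ be piecewise continuous and uniformly bounded on $[0,T]$, and set $G_h=B_hR^{-1}B_h^\top$. Suppose that $(A_h,G_h,Q_h)\rightharpoonup(\bar A,\bar G,\bar Q)$ and that $x_h(0)$ converges. Then the solutions of
\[
-\dot P_h=A_h^\top P_h+P_hA_h-P_hG_hP_h+Q_h,\quad P_h(T)=\zero,\qquad
\dot x_h=(A_h-G_hP_h)x_h
\]
converge uniformly to the solutions of the same equations with coefficients $(\bar A,\bar G,\bar Q)$.
\end{lemma}
\begin{IEEEproof}
The optimal cost lies between zero and the cost of $u=\zero$, so $P_h$ is uniformly bounded. Hence $P_h$ and $x_h$ are uniformly bounded and uniformly Lipschitz, and every subsequence has a uniformly convergent subsequence. If $f_h\rightharpoonup\bar f$ and $g_h$ converges uniformly to a continuous $g$, approximating $g$ by step functions gives $\int_0^tf_hg_h\to\bar f\int_0^tg$. We can thus pass to the limit in the integral form of both equations. The limit equations have a unique solution, so the whole family converges.
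\end{IEEEproof}

Write $\avg{f}=\sum_q\pi_qf_q$, $\bar A=\avg{A}$ and $\bar B=\avg{B}$. The pair $(\bar A,\bar B)$ is the swing model with inertias $1/\avg{1/m_i}$, and it is controllable. Define
\begin{equation}\label{eq:gl}
\gamma_i=\frac{\avg{1/m_i^2}}{\avg{1/m_i}^2}\ge1,\qquad
\lambda_i=\frac{\avg{w_i/m_i}}{\avg{w_i}\avg{1/m_i}},
\end{equation}
and let $\Gamma=\diag(\gamma_i)$ and $\Lambda=\diag(\lambda_i)$. Let $P$ be the stabilizing solution of
\begin{equation}\label{eq:are}
\bar A^\top P+P\bar A-P\bar B\,\Gamma R^{-1}\bar B^\top P+Q=\zero,
\end{equation}
and set $F=-R^{-1}\bar B^\top P$.

\begin{proposition}\longthmtitle{Limit of the fit}\label{prop:limit}
Under fast switching, $K^w=\Lambda F$ and $J^*(x_0)=x_0^\top Px_0$. Moreover, $J(K,x_0)$ is the infinite-horizon cost of $u=Kx$ on the averaged system $\dot x=\bar Ax+\bar Bu$.
\end{proposition}
\begin{IEEEproof}
Apply Lemma~\ref{lem:avg} to each scenario. Since $R$ is diagonal, $\bar G=\avg{BR^{-1}B^\top}=\bar B\Gamma R^{-1}\bar B^\top$. The limits $P_T(t)$ and $x_T^j(t)$ therefore solve the LQR problem on $[0,T]$ for $(\bar A,\bar B)$ with input weight $R\Gamma^{-1}$. In mode $q$, the teacher applies $u_i=-(r_im_{qi})^{-1}e_{n+i}^\top P_hx$. Passing to the limit in the normal equations of~\eqref{eq:loss}, row by row, shows that as $h\to0$ the fit tends to
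\begin{equation}\label{eq:KT}
-\Lambda R^{-1}\bar B^\top\Big(\int_0^TP_T\Sigma_T\,dt\Big)\Big(\int_0^T\Sigma_T\,dt\Big)^{-1},
\qquad \Sigma_T=\sum_jx_T^j(x_T^j)^\top .
\end{equation}

Now let $T\to\infty$. We have $\zero\preceq P_T(t)\preceq P$ and $P_T\to P$ uniformly on bounded intervals. So $x_T^j$ converges uniformly on bounded intervals to the solution $x_\infty^j$ of the stable system $\dot x=(\bar A-\bar GP)x$. The tails satisfy
\[
\int_\tau^T(x_T^j)^\top Qx_T^j\,dt\le x_T^j(\tau)^\top Px_T^j(\tau),
\]
and the limit of the right-hand side is small for large $\tau$. Since $Q\succ\zero$, the function $x_T^j$, extended by zero, converges to $x_\infty^j$ in $L^2[0,\infty)$. The limit of $\int\Sigma_T$ is invertible because the initial states span $\real^{2n}$. Hence~\eqref{eq:KT} tends to $\Lambda F$.

The teacher's cost tends to $\lim_Tx_0^\top P_T(0)x_0=x_0^\top Px_0$. The last claim follows by applying the compactness argument of Lemma~\ref{lem:avg} to the closed loop with gain $K$.
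\end{IEEEproof}

The gain $K^w$ depends neither on the number of scenarios nor on their initial states. The \emph{unweighted} fit, $w_{qi}=1$, is $F$. The \emph{inertia-weighted} fit, $w_{qi}=1/m_{qi}$, is $\Gamma F$. They differ because the teacher injects more power when the inertia is low, which is when power has the most effect. The unweighted fit reproduces the teacher's mean power, and so delivers only a fraction $1/\gamma_i$ of the mean acceleration that the teacher's input produces. The inertia-weighted fit reproduces that acceleration.

\subsection{A Guarantee on the Cost}\label{sec:upper}
The gain $\Gamma F$ is an LQR gain of the averaged system, so it tolerates a reduction by any factor smaller than two. The next result keeps track of the cost in this classical argument.

\begin{proposition}\longthmtitle{Upper bound for any sample weights}\label{prop:upper}
Under fast switching, suppose that $2\lambda_i>\gamma_i$ for all $i$. Then $\bar A+\bar BK^w$ is Hurwitz and, for every $x_0$,
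\[
J(K^w,x_0)\le\max_i\frac{\lambda_i^2}{2\lambda_i-\gamma_i}\;J^*(x_0).
\]
\end{proposition}
\begin{IEEEproof}
Let $v=Fx$. By~\eqref{eq:are}, along the averaged closed loop,
\begin{equation}\label{eq:margin}
\frac{d}{dt}\,x^\top Px=-x^\top Qx-\sum_ir_i(2\lambda_i-\gamma_i)v_i^2 .
\end{equation}
This proves stability. The running cost is $x^\top Qx+\sum_ir_i\lambda_i^2v_i^2$, and $\lambda_i^2/(2\lambda_i-\gamma_i)\ge\gamma_i\ge1$. The bound follows by integrating~\eqref{eq:margin}.
\end{IEEEproof}

\subsection{A Ring on which the Guarantee is Tight}\label{sec:ring}
By~\eqref{eq:margin}, the bound is nearly attained when almost all of the cost is control effort. This is typical of an unstable plant with a small state penalty. To reproduce it in a passive network, we penalize the angle of one bus heavily and make control cheap at another. The cheap bus then holds that angle near zero, and the network is chosen so that doing so creates a growing oscillation. The other buses must pay to suppress it.

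Consider the ring on buses $1,\dots,5$ with $D=I$. The lines $(1,2)$, $(2,3)$, $(3,4)$ and $(4,5)$ have susceptance $1$, and the line $(5,1)$ has susceptance $\beta=1/204$. We first study its zero-inertia model $\dot\theta=-\Lap\theta+u$. Given $Q_0,R\succ\zero$ and $\gamma\ge1$, let $X_\gamma$ be the stabilizing solution of
\begin{equation}\label{eq:red}
-\Lap X-X\Lap-\gamma XR^{-1}X+Q_0=\zero,
\end{equation}
and let $H_\lambda=-\Lap-\lambda R^{-1}X_\gamma$.

\begin{lemma}\longthmtitle{The ring without inertia}\label{lem:ring}
For any $\gamma\ge1$, $\lambda>0$ and $\eta>0$, there are diagonal $Q_0,R\succ\zero$ such that
\begin{enumerate}[(i)]
\item $\tr X_1>(\gamma-\eta)\tr X_\gamma$;
\item if $2\lambda>\gamma$, then $H_\lambda$ is Hurwitz, and the cost $\int_0^\infty(\theta^\top Q_0\theta+u^\top Ru)\,dt$ of $u=-\lambda R^{-1}X_\gamma\theta$, summed over the initial states $e_1,\dots,e_5$, exceeds $\big(\frac{\lambda^2}{2\lambda-\gamma}-\eta\big)\tr X_\gamma$;
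\item if $2\lambda<\gamma$, then $H_\lambda$ is unstable.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take $Q_0=\varepsilon I+Ne_5e_5^\top$ and $R=\diag(\varepsilon,1,1,1,1)$. We show that each claim holds when $N$ is large and then $\varepsilon$ is small.

\emph{Step 1: Coordinates.} Let
\[
W=\begin{bmatrix}0&1&3&-17&-204\\0&0&5&30&0\end{bmatrix},\quad
Z=\begin{bmatrix}1&-5\\5&1\end{bmatrix},\quad
g=\begin{bmatrix}392\\1050\end{bmatrix},\quad
\phi=(0;1;-6;35;-204).
\]
Direct multiplication gives $-W\Lap=ZW+ge_5^\top$ and $-\phi^\top\Lap=-8\phi^\top-1392\,e_5^\top$. Set $z=W\theta$, $\xi=\phi^\top\theta$ and $\tilde u=u-u_1e_1$. Then
\begin{equation}\label{eq:z}
\dot z=Zz+g\theta_5+W\tilde u,\qquad
\dot\xi=-8\xi-1392\,\theta_5+\phi^\top\tilde u .
\end{equation}
The coefficients of $(\theta_2,\theta_3,\theta_4)$ in $(z;\xi)$ have determinant $530$, so $(z,\xi,\theta_5,\theta_1)$ are coordinates on $\real^5$.

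The eigenvalues of $Z$ are $1\pm5\mathrm{i}$, and $WW^\top\succ\zero$. Hence the Lyapunov equations
\begin{equation}\label{eq:Pi}
Z\Pi^{-1}+\Pi^{-1}Z^\top=WW^\top,\qquad
Z\Pi_N^{-1}+\Pi_N^{-1}Z^\top=\gamma WW^\top+gg^\top/N
\end{equation}
define $\Pi,\Pi_N\succ\zero$, and $\Pi_N\to\Pi/\gamma$ as $N\to\infty$. Put
\[
\nu=e_5+W^\top\Pi_Ng/N,\qquad y=\nu^\top\theta,\qquad
Z_\lambda=Z-(\lambda WW^\top+gg^\top/N)\Pi_N .
\]
Since $y=\theta_5+g^\top\Pi_Nz/N$, we may replace the coordinate $\theta_5$ by $y$. Under the feedback $\tilde u=-\lambda W^\top\Pi_Nz$, the dynamics become
\begin{equation}\label{eq:tri}
\dot z=Z_\lambda z+gy,\qquad
\dot\xi=-8\xi+l_1(z,y),\qquad
\dot y=\beta\theta_1+l_2(z,\xi,y),\qquad
\dot\theta_1=u_1-(\Lap\theta)_1,
\end{equation}
where $l_1$ and $l_2$ are linear functions.

\emph{Step 2: The limit of cheap control.} We claim that, for fixed $N$,
\begin{equation}\label{eq:Delta}
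\Delta:=X_\gamma-W^\top\Pi_NW\succeq\zero,\qquad \Delta\to\zero\ \text{ as }\varepsilon\to0 .
\end{equation}
The matrix $X_\gamma$ gives the minimum of $\int_0^\infty(\theta^\top Q_0\theta+\gamma^{-1}u^\top Ru)\,dt$. By~\eqref{eq:z} and~\eqref{eq:Pi}, every trajectory satisfies
\begin{equation}\label{eq:squares}
N\theta_5^2+\gamma^{-1}\|\tilde u\|^2+\frac{d}{dt}\,z^\top\Pi_Nz
=Ny^2+\gamma^{-1}\|\tilde u+\gamma W^\top\Pi_Nz\|^2 .
\end{equation}
Integrating along the optimal trajectory gives $\Delta\succeq\zero$.

Conversely, take $\tilde u=-\gamma W^\top\Pi_Nz$. By~\eqref{eq:tri}, $(y,\dot y,z,\xi)$ are then coordinates, and for any $\alpha>0$ a linear feedback $u_1$ imposes $\ddot y+2\alpha\dot y+\alpha^2y=0$. The matrix $Z_\gamma=-\Pi_N^{-1}Z^\top\Pi_N$ is Hurwitz, so the closed loop is a cascade of stable systems. It does not depend on $\varepsilon$. By~\eqref{eq:squares}, its cost tends to $z(0)^\top\Pi_Nz(0)+N\int_0^\infty y^2dt$ as $\varepsilon\to0$. The integral vanishes as $\alpha\to\infty$, because $y(0)$ and $\dot y(0)$ do not depend on $\alpha$. This proves~\eqref{eq:Delta}.

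It follows that $X_\gamma\to W^\top\Pi W/\gamma$ when $\varepsilon\to0$ and then $N\to\infty$. Comparing with the case $\gamma=1$ proves (i).

\emph{Step 3: Proof of (ii).} The identity~\eqref{eq:margin} holds for the zero-inertia model with $X_\gamma$ and $Q_0$ in place of $P$ and $Q$. It shows that $H_\lambda$ is Hurwitz. Together with $\zero\preceq\Delta\preceq X_\gamma$, it also gives
\[
N\int_0^\infty\theta_5^2\,dt\le\theta(0)^\top X_\gamma\theta(0),\qquad
\|\Delta\theta(t)\|^2\le\|\Delta\|\,\theta(0)^\top X_\gamma\theta(0).
\]
Let $N\to\infty$, with $\varepsilon$ any value small enough that $\|\Delta\|\le1/N$. Then $\theta_5\to0$ in $L^2$, and $\tilde u+\lambda W^\top\Pi_Nz=-\lambda(I-e_1e_1^\top)\Delta\theta\to\zero$ uniformly. Set $\kappa=\lambda/\gamma>1/2$. By~\eqref{eq:z}, the pair $(z,\tilde u)$ converges uniformly on bounded intervals to the solution of
\[
\dot z=(Z-\kappa WW^\top\Pi)z,\qquad \tilde u=-\kappa W^\top\Pi z .
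\]
Along this solution, $\frac{d}{dt}z^\top\Pi z=-(2\kappa-1)\|W^\top\Pi z\|^2$. Hence $z\to\zero$ and
\[
\int_0^\infty\|\tilde u\|^2dt=\frac{\kappa^2}{2\kappa-1}\,z(0)^\top\Pi z(0)
=\frac{\lambda^2}{2\lambda-\gamma}\,\lim_{N\to\infty}\theta(0)^\top X_\gamma\theta(0).
\]
The running cost is at least $\|\tilde u\|^2$, so (ii) follows from Fatou's lemma.

\emph{Step 4: Proof of (iii).} By~\eqref{eq:Pi}, $\tr(WW^\top\Pi)=2\tr Z=4$. So $\tr Z_\lambda\to2-4\lambda/\gamma>0$, and $Z_\lambda$ is unstable for large $N$. Fix such an $N$ and let $\varepsilon\to0$. Using~\eqref{eq:red}, \eqref{eq:Delta} and~\eqref{eq:Pi},
\[
\frac{\gamma}{\varepsilon}X_\gamma e_1e_1^\top X_\gamma
=Q_0-\Lap X_\gamma-X_\gamma\Lap-\gamma X_\gamma(I-e_1e_1^\top)X_\gamma
\;\longrightarrow\;N\nu\nu^\top .
\]
Thus the first row of $sI-H_\lambda$, multiplied by $\pm\sqrt\varepsilon$ with a suitable sign, tends to $\lambda\sqrt{N/\gamma}\,\nu^\top$. The other rows tend to those of $sI+\Lap+\lambda W^\top\Pi_NW$.

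A vector $\theta$ is in the kernel of the limit matrix if and only if $y=0$ and $s\theta=-\Lap\theta-\lambda W^\top\Pi_Nz+u_1e_1$ for some $u_1$. By~\eqref{eq:tri}, this means
\[
y=0,\qquad sz=Z_\lambda z,\qquad (s+8)\xi=l_1(z,0),\qquad \beta\theta_1=-l_2(z,\xi,0).
\]
These equations have a nonzero solution exactly when $s=-8$ or $s$ is an eigenvalue of $Z_\lambda$. The limit determinant is therefore a nonzero polynomial with a root of positive real part. By Hurwitz's theorem, $H_\lambda$ is unstable for small $\varepsilon$.
\end{IEEEproof}

We now restore the inertia. In the next result all buses have the same inertia and sample weights, so~\eqref{eq:gl} gives two numbers $\gamma$ and $\lambda$. They do not change when the inertia is rescaled.

\begin{theorem}\longthmtitle{Lower bounds on a five-bus ring}\label{thm:lower}
Fix positive numbers $\hat m_q$, sample weights $w_q>0$, an occupancy $\pi$, and $\eta>0$. There are $\mu>0$ and diagonal $Q,R\succ\zero$ such that the following hold for the ring with modes $M_q=\mu\hat m_qI$ under fast switching.
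\begin{enumerate}[(i)]
\item Every gain $K$ has $\JJ(K)>(\gamma-\eta)\JJ^*$. The gain $\gamma F$ is certified and has $\JJ(\gamma F)\le\gamma\JJ^*$.
\item If $2\lambda>\gamma$, then $K^w$ is certified and $\JJ(K^w)>\big(\frac{\lambda^2}{2\lambda-\gamma}-\eta\big)\JJ^*$.
\item If $2\lambda<\gamma$, then $A_q+B_qK^w$ is unstable for every $q$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Rescale so that $\avg{1/\hat m}=1$. The averaged system then has inertia $\mu I$. Take $Q_0$ and $R$ from Lemma~\ref{lem:ring}, set $Q=\diag(Q_0,\mu^2I)$, and let $\mu\to0$.

\emph{Step 1: Closed loops with small inertia.} Consider any gains $K_\mu\to[K_0\ \ \zero]$, and put $H=-\Lap+K_0$. With inertia $mI$, where $m$ is $\mu$ or one of the $\mu\hat m_q$, the closed loop reads
\[
m\dot\omega=f:=H(\mu)\theta-E(\mu)\omega,\qquad H(\mu)\to H,\quad E(\mu)\to I .
\]
Its eigenvalues are the roots of $\det(ms^2I+sE(\mu)-H(\mu))$, which tends to $\det(sI-H)$. So if $H$ is unstable, every mode is unstable for small $\mu$.

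Suppose instead that $H$ is Hurwitz, and let $H^\top S+SH=-I$. The coordinates $(\theta,f)$ do not depend on the mode, and
\[
\dot\theta=E(\mu)^{-1}(H(\mu)\theta-f),\qquad \dot f=H(\mu)\dot\theta-E(\mu)f/m .
\]
For small $\mu$, the function $V=\theta^\top S\theta+\|f\|^2$ thus satisfies, with $C$ independent of $\mu$,
\[
\dot V\le-\tfrac12\|\theta\|^2+C\|\theta\|\|f\|+\big(C-\tfrac1m\big)\|f\|^2
\le-\tfrac14\|\theta\|^2-\tfrac{1}{2m}\|f\|^2 .
\]
Hence $K_\mu$ is certified and stabilizes the averaged system. Along the averaged trajectory from $(\theta_0;\zero)$, the state is bounded uniformly in $\mu$ and $\int_0^\infty\|f\|^2dt=O(\mu)$. So $\theta(t)\to e^{Ht}\theta_0$ and $u(t)\to K_0e^{Ht}\theta_0$. By Fatou's lemma, $\liminf J(K_\mu,(\theta_0;\zero))$ is at least the cost of $u=K_0\theta$ in the zero-inertia model.

\emph{Step 2: The Riccati solution.} In the coordinates $\psi=\theta+\mu\omega$ and $\zeta=\mu\omega$, the averaged system is
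\[
\dot\psi=-\Lap(\psi-\zeta)+u,\qquad \dot\zeta=-\Lap(\psi-\zeta)+u-\zeta/\mu ,
\]
with state cost $(\psi-\zeta)^\top Q_0(\psi-\zeta)+\|\zeta\|^2$. Only the term $-\zeta/\mu$ involves $\mu$. Let $\mathcal R$ denote the left-hand side of~\eqref{eq:are} in these coordinates, with that term omitted. Then~\eqref{eq:are} can be written as
\[
\mathcal R\left(\begin{bmatrix}P_1&\mu P_2\\\mu P_2^\top&\mu P_3\end{bmatrix}\right)
=\begin{bmatrix}\zero&P_2\\P_2^\top&2P_3\end{bmatrix}.
\]
At $\mu=0$, the upper left block is~\eqref{eq:red} for $P_1$, and the other blocks give $P_2$ and $P_3$ as functions of $P_1$. At $P_1=X_\gamma$, the derivative of the upper left block is the Lyapunov operator of the Hurwitz matrix $H_\gamma$. The Jacobian of the system is therefore block triangular and invertible.

The implicit function theorem gives a symmetric solution for small $\mu$, with $P_1\to X_\gamma$ and $P_2,P_3$ bounded. In the original coordinates, this solution and its gain satisfy
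\begin{equation}\label{eq:sp}
P\to\diag(X_\gamma,\zero),\qquad F\to[\,-R^{-1}X_\gamma\ \ \zero\,].
\end{equation}
By Step~1 with $H=H_\gamma$, the gain $\gamma F$ is certified and stabilizes the averaged system. So this solution is the stabilizing one.

\emph{Step 3: Conclusion.} By~\eqref{eq:sp}, $\JJ^*\to\tr X_\gamma$. For every $K$, $\JJ(K)$ is at least the optimal cost of the averaged system with input weight $R$. Step~2 with $\gamma=1$ shows that this cost tends to $\tr X_1$. Lemma~\ref{lem:ring}(i) and Proposition~\ref{prop:upper} now give (i). Claims (ii) and (iii) follow from the corresponding parts of Lemma~\ref{lem:ring} and from Step~1 with $K_\mu=\lambda F$ and $H=H_\lambda$.
\end{IEEEproof}

\begin{remark}\longthmtitle{Finite switching rates}
The cost inequalities for the lower bounds are strict, and being certified and being unstable are open conditions. The conclusions (ii) and (iii) therefore also hold for the actual fit when $T$ is large and then $h$ is small, with costs measured on $[0,T]$. In case (ii), that fit is the unique optimal gain of the constrained problem. In case (iii), the constrained problem has no solution, by Remark~\ref{rem:open}. \oprocend
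\end{remark}

\subsection{The Exact Price of Imitation}\label{sec:price}
An \emph{instance} consists of a network, its modes, an occupancy, a matrix $Q\succ\zero$ and a diagonal matrix $R\succ\zero$.

\begin{theorem}\longthmtitle{Worst-case cost under fast switching}\label{thm:price}
Let $\rho>1$, and take suprema over all instances with inertia ratio at most $\rho$. The unweighted fit $F$ satisfies
\begin{equation}\label{eq:price1}
\sup\frac{\JJ(F)}{\JJ^*}=
\begin{cases}
\dfrac{4\rho}{6\rho-1-\rho^2},&\rho<3+2\sqrt2,\\[2ex]
\infty,&\rho\ge3+2\sqrt2 .
\end{cases}
\end{equation}
The inertia-weighted fit $\Gamma F$ satisfies
\begin{equation}\label{eq:price2}
\sup\frac{\JJ(\Gamma F)}{\JJ^*}=\sup\,\inf_K\frac{\JJ(K)}{\JJ^*}=\frac{(1+\rho)^2}{4\rho}.
\end{equation}
The suprema are unchanged if they are restricted to instances on the five-bus ring with two modes, equal inertia at all buses and diagonal $Q$, in which the fit concerned is certified. If $\rho>3+2\sqrt2$, there is also a two-mode instance on the ring in which $F$ makes every mode unstable.
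\end{theorem}
\begin{IEEEproof}
Let $\bar\gamma=(1+\rho)^2/(4\rho)$. At each bus, $a_q=1/m_{qi}$ lies in an interval $[\underline a,\rho\underline a]$. Averaging $(a_q-\underline a)(\rho\underline a-a_q)\ge0$ gives the Kantorovich-type bound
\[
\avg{a^2}\le(1+\rho)\underline a\avg{a}-\rho\underline a^2\le\bar\gamma\avg{a}^2 .
\]
So $\gamma_i\le\bar\gamma$. Equality holds for two modes of ratio $\rho$ when the lighter one has occupancy $1/(1+\rho)$. Note that $\bar\gamma<2$ if and only if $\rho<3+2\sqrt2$.

Proposition~\ref{prop:upper} with $\lambda_i=\gamma_i$ gives the upper bound $\bar\gamma$ in~\eqref{eq:price2}. With $\lambda_i=1$ and $\bar\gamma<2$, it gives $1/(2-\bar\gamma)$, which is the finite value in~\eqref{eq:price1}. Theorem~\ref{thm:lower}(i)--(ii), applied to the two extremal modes, gives matching lower bounds. For $\rho\ge3+2\sqrt2$, let the ratio of these modes increase to $3+2\sqrt2$. The last claim is Theorem~\ref{thm:lower}(iii).
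\end{IEEEproof}

\begin{table}[htb]
\centering
\caption{The worst-case cost ratios~\eqref{eq:price1} and~\eqref{eq:price2}.}\label{tab:price}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Inertia ratio $\rho$&$2$&$3$&$4$&$5$&$5.5$&$3+2\sqrt2$\\\hline\hline
Unweighted fit&$1.14$&$1.50$&$2.29$&$5.00$&$12.57$&$\infty$\\\hline
Inertia-weighted fit, and best invariant gain&$1.13$&$1.33$&$1.56$&$1.80$&$1.92$&$2$\\\hline
\end{tabular}
\end{table}

Table~\ref{tab:price} lists some values. In the instances that make~\eqref{eq:price1} diverge, the gain $\Gamma F$ is certified and costs less than twice as much as the teacher. The constrained regression has this gain available and selects one that is arbitrarily more expensive. The divergence is thus caused by the loss function.

\begin{remark}\longthmtitle{Scope of the bounds}
The upper bounds hold for each initial state, but they concern fast switching only. They do not imply that a fit is certified, which must be checked by solving the linear matrix inequality~\eqref{eq:cqlf} in $Y$. The lower bounds use small inertia and widely spread entries of $Q$ and $R$. The ten inertia values simulated in~\cite{SHC22} have ratio $45$ and, if used equally often, give $\gamma\approx2.82$. They lie outside the range of the guarantee for the unweighted fit, although we make no claim about the gains computed there. \oprocend
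\end{remark}

\section{Imitation without Fast Switching}
Theorem~\ref{thm:price} shows that both fits are nearly optimal when $\rho$ is close to one. Here we show that this depends on fast switching. If the inertia is constant in each scenario, the shape of an oscillation reveals the mode, and the regression uses this clue at the expense of stability. The initial states below give the same loss as the expectation over a standard Gaussian initial state.

\begin{theorem}\longthmtitle{Instability under arbitrarily small inertia variation}\label{thm:slow}
For every $\rho>1$ there are two modes on two buses with inertia ratio at most $\rho$, and diagonal $D,Q\succ\zero$, with the following property. Let $R=I$, and let the scenarios pair each of the two constant signals with each of the initial states $e_1,\dots,e_4$. For any positive sample weights, all large $T$, and then all large line susceptances $b$, the fit makes both modes unstable.
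\end{theorem}
\begin{IEEEproof}
\emph{Step 1: Parameters.} Take $D=dI$, $Q=\diag(1,1,d,1)$ and $M_q=\diag(p_q,1-p_q)$. For $p\in(0,1)$, define
\[
v(p)=(1-p;-p),\quad
\chi(p)=\frac{d(1-p)^2+p^2}{\|v(p)\|^2},\quad
k(p)=\sqrt{d^2+\chi(p)}-d,\quad
\Phi(p)=(1-2p)k(p).
\]
For $d=0$ we have $\Phi'(1/4)=\frac1{16}(8/5)^{3/2}>0$. By continuity, fix $d>0$ with $\Phi'(1/4)>2d$.

Let $p_1=1/4$ and $p_2\ne p_1$. The vectors $v_q=v(p_q)$ are independent, so $K_\infty v_q=-k(p_q)v_q$ defines a matrix $K_\infty$. Since $v_1-v_2=(p_2-p_1)\ones$,
\begin{equation}\label{eq:neg}
\ones^\top(D-K_\infty)\ones=2d-\frac{\Phi(p_2)-\Phi(p_1)}{p_2-p_1}.
\end{equation}
Fix $p_2$ so close to $p_1$ that~\eqref{eq:neg} is negative and the inertia ratio is at most $\rho$.

\emph{Step 2: The data as $b\to\infty$.} Fix $T\ge1$ and a mode, and drop the index $q$. Write $\theta=\psi\ones+\delta v$, where $\delta=\theta_1-\theta_2$. With $m_r=p(1-p)$ and $\Omega=\sqrt{b/m_r}$,
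\[
\ddot\psi=\ones^\top(u-d\omega),\qquad \ddot\delta+\Omega^2\delta=v^\top(u-d\omega)/m_r .
\]
Let $c=(\cos\Omega t;\sin\Omega t)$, $c_\perp=(\sin\Omega t;-\cos\Omega t)$ and $a=\dot\delta\,c+\Omega\delta\,c_\perp$. Then
\[
\dot a=c\,v^\top(u-d\omega)/m_r,\qquad
\omega=\dot\psi\ones+(c^\top a)v,\qquad
\theta=\psi\ones+(c_\perp^\top a/\Omega)v .
\]
In the coordinates $(a,\psi,\dot\psi)$, Lemma~\ref{lem:avg} applies with $h=1/\Omega$. Since $c\rightharpoonup\zero$ and $cc^\top\rightharpoonup I/2$, the limit problem decouples $a$ from $(\psi,\dot\psi)$. With $\alpha=\|v\|^2/(2m_r)$, the block of its Riccati solution belonging to $a$ is $m_rk_T(t)I$, where
\[
-\dot k_T=\alpha\big(\chi(p)-2dk_T-k_T^2\big),\qquad k_T(T)=0 .
\]
Thus $0\le k_T(t)\le k(p)$, and $k_T(t)\to k(p)$ as $T\to\infty$.

Put $\varphi(t)=\exp\big(-\alpha\int_0^t(d+k_T)\big)$. Apply the lemma to the trajectory from $e_1$, divided by $\Omega$. Uniformly on $[0,T]$,
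\begin{equation}\label{eq:asym}
\delta=\varphi\cos\Omega t+o(1),\quad
\dot\delta=-\Omega\varphi\sin\Omega t+o(\Omega),\quad
\psi,\dot\psi=o(\Omega),\quad
u=-k_T\dot\delta\,v+o(\Omega).
\end{equation}
The same holds from $e_2$ with $-\varphi$ in place of $\varphi$. From $e_3$ and $e_4$, the state and input stay bounded.

\emph{Step 3: The fit.} Let $K^\circ=[\zero\ \ K_\infty]$. By~\eqref{eq:asym}, $\limsup_{b\to\infty}\loss(K^\circ)/b$ is at most a constant times the sum over both modes of $\int_0^T(k_T-k(p))^2\varphi^2dt$. Call this bound $\epsilon_T$. Since $\varphi\le e^{-\alpha dt}$, dominated convergence gives $\epsilon_T\to0$ as $T\to\infty$.

Next we bound the Gram matrix of the data from below. Along the trajectory from $e_1$, integration by parts gives $\int_0^1\psi c\,dt\to\zero$. So, with $\bar\varphi=\frac12\int_0^1\varphi\,dt$,
\[
\int_0^1\theta c^\top dt\to\bar\varphi\,[\,v\ \ \zero\,],\qquad
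\frac1\Omega\int_0^1\omega c^\top dt\to\bar\varphi\,[\,\zero\ \ {-v}\,].
\]
Here $\bar\varphi$ has a positive lower bound independent of $T$. By the Cauchy--Schwarz inequality, for all $f_1,f_2\in\real^2$,
\[
\int_0^1(f_1^\top\theta+f_2^\top\omega)^2dt\ge
\bar\varphi^2\big((f_1^\top v)^2+\Omega^2(f_2^\top v)^2\big)-o(1)\big(\|f_1\|^2+b\|f_2\|^2\big).
\]
Since $v_1$ and $v_2$ are independent, the sum over both modes is at least $c_0(\|f_1\|^2+b\|f_2\|^2)$ for large $b$, with $c_0>0$ independent of $T$.

Let $K=[K_1\ \ K_2]$ be the fit. Its residual is orthogonal to the data, so the weighted integral of the squares of $(K-K^\circ)x$ is at most $\loss(K^\circ)$. Applying the last bound to each row of $K-K^\circ$ gives
\begin{equation}\label{eq:close}
\limsup_{b\to\infty}\Big(\|K_1\|^2/b+\|K_2-K_\infty\|^2\Big)\le C\epsilon_T ,
\end{equation}
with $C$ independent of $T$.

\emph{Step 4: Instability.} The closed-loop eigenvalues in mode $q$ are the roots of $\det\big(s^2M_q+s(D-K_2)+\Lap-K_1\big)$. The adjugate of $\Lap$ is $b\ones\ones^\top$. By~\eqref{eq:close}, the coefficient of $s$ is therefore
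\[
b\,\ones^\top(D-K_2)\ones+O(\sqrt b).
\]
By~\eqref{eq:neg} and~\eqref{eq:close}, it is negative when $T$ and then $b$ are large. A real polynomial with positive leading coefficient and no root of positive real part has nonnegative coefficients. Hence both modes are unstable.
\end{IEEEproof}

\section{Conclusions and Future Work}
We have determined the worst-case cost of a frequency controller fitted to LQR trajectories, in the limit of fast switching and long horizon. For the unweighted regression, the cost ratio is bounded exactly when the inertia ratio is below $3+2\sqrt2$, and a common Lyapunov constraint does not change this. Weighting the samples by inverse inertia gives the best worst-case ratio available to an invariant gain. With scenarios of constant inertia, either fit can be unstable under an arbitrarily small variation. It remains open how fast the switching must be, on a given network, for the guarantees to hold approximately. Another open question is the cost of approximate minimizers of the constrained problem when the fit is not certified.

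\begin{thebibliography}{99}

\bibitem{HG18}
P.~Hidalgo-Gonzalez, D.~S. Callaway, R.~Dobbe, R.~Henriquez-Auba, and C.~J. Tomlin, ``Frequency regulation in hybrid power dynamics with variable and low inertia due to renewable energy,'' in \emph{IEEE Conf. on Decision and Control}, 2018.

\bibitem{HG19}
P.~Hidalgo-Gonzalez, R.~Henriquez-Auba, D.~S. Callaway, and C.~J. Tomlin, ``Frequency regulation using data-driven controllers in power grids with variable inertia due to renewable energy,'' in \emph{IEEE Power \& Energy Society General Meeting}, 2019.

\bibitem{SHC22}
P.~Srivastava, P.~Hidalgo-Gonzalez, and J.~Cort\'es, ``Learning invariant stabilizing controllers for frequency regulation under variable inertia,'' arXiv:2203.04502, 2022.

\bibitem{Palan20}
M.~Palan, S.~Barratt, A.~McCauley, D.~Sadigh, V.~Sindhwani, and S.~Boyd, ``Fitting a linear control policy to demonstrations with a Kalman constraint,'' \emph{Proceedings of Machine Learning Research}, vol.~120, pp.~374--383, 2020.

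\bibitem{HH21}
A.~Havens and B.~Hu, ``On imitation learning of linear control policies: Enforcing stability and robustness constraints via LMI conditions,'' arXiv:2103.12945, 2021.

\bibitem{Kamal26}
S.~Kamal, Y.~Zhang, F.~Qiu, and T.~Zhao, ``Stability-constrained imitation learning for performance-guaranteed neural feedback frequency control in microgrids,'' arXiv:2611.22129, 2026.

\bibitem{Martin22}
A.~Martin, L.~Furieri, F.~D\"orfler, J.~Lygeros, and G.~Ferrari-Trecate, ``Follow the clairvoyant: An imitation learning approach to optimal control,'' arXiv:2211.07389, 2022.

\bibitem{Weihs21}
L.~Weihs \emph{et al.}, ``Bridging the imitation gap by adaptive insubordination,'' in \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{Swamy22}
G.~Swamy, S.~Choudhury, J.~A. Bagnell, and Z.~S. Wu, ``Sequence model imitation learning with unobserved contexts,'' in \emph{Advances in Neural Information Processing Systems}, 2022.

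\bibitem{Cai24}
Y.~Cai, X.~Liu, A.~Oikonomou, and K.~Zhang, ``Provable partially observable reinforcement learning with privileged information,'' arXiv:2412.00985, 2024.

\bibitem{dH19}
P.~de~Haan, D.~Jayaraman, and S.~Levine, ``Causal confusion in imitation learning,'' in \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{Niu26}
X.~Niu, P.~Hui, Z.~Jiang, Y.~Gao, and C.~Zhang, ``From privileged control to deployable adaptation: Fusing mechanism-guided task reduction with learned behavior,'' arXiv:2608.10453, 2026.

\bibitem{BDM82}
G.~Buttazzo and G.~Dal~Maso, ``$\Gamma$-convergence and optimal control problems,'' \emph{Journal of Optimization Theory and Applications}, vol.~38, 1982.

\bibitem{Chaplais87}
F.~Chaplais, ``Averaging and deterministic optimal control,'' \emph{SIAM Journal on Control and Optimization}, vol.~25, 1987.

\bibitem{SA77}
M.~G. Safonov and M.~Athans, ``Gain and phase margin for multiloop LQG regulators,'' \emph{IEEE Transactions on Automatic Control}, vol.~22, 1977.

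\bibitem{KS72}
H.~Kwakernaak and R.~Sivan, ``The maximally achievable accuracy of linear optimal regulators and linear optimal filters,'' \emph{IEEE Transactions on Automatic Control}, vol.~17, 1972.

\bibitem{Seron99}
M.~M. Seron, J.~H. Braslavsky, P.~V. Kokotovi\'c, and D.~Q. Mayne, ``Feedback limitations in nonlinear systems: From Bode integrals to cheap control,'' \emph{IEEE Transactions on Automatic Control}, vol.~44, 1999.

\bibitem{KKO86}
P.~V. Kokotovi\'c, H.~K. Khalil, and J.~O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}. Academic Press, 1986.

\bibitem{AM90}
B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Control: Linear Quadratic Methods}. Prentice Hall, 1990.

\end{thebibliography}

\end{document}
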